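\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm e}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}

\title{Overshoot Bounds for Local Lyapunov Functions of a $2\times2$ Quasilinear Hyperbolic System under Arbitrary Boundary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far one can improve the transient estimate and the nonlocal Lyapunov function that backstepping provides for $2\times2$ quasilinear hyperbolic systems. A local function of order $k$ is the integral or the supremum of a nonnegative density, comparable near zero to an even convex one, in the state and its first $k$ derivatives. For smooth systems whose linear part has unit speeds and a large constant coupling $M$, we show that no boundary input can prevent a local function of order $o(M)$ from growing as if certain arbitrarily small states had been multiplied by $\e^{(1-o(1))M}$. The exponent is sharp: backstepping attains it for the linear system with unit reflection. The restriction on the order is also sharp: we construct a feedback with a strict local Lyapunov function of order $O(M)$. For smooth variable coefficients a finite order always suffices, but the order needed tends to infinity as the couplings are scaled up, provided that their product is positive at one point.
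\end{abstract}

\section{Introduction}
This paper deals with the limits of boundary stabilization for $2\times2$ systems of first-order quasilinear hyperbolic PDEs, which model open channels, gas pipelines and road traffic~\cite{book}. Coron, Vazquez, Krstic and Bastin~\cite{cvkb} proved that a backstepping feedback acting on one end makes such a system locally exponentially stable in $H^2$, however strong the coupling. Their estimate contains an unspecified overshoot constant. Their Lyapunov function is nonlocal, since it is written in variables given by a Volterra transformation. We ask whether another controller could reduce the overshoot, or could admit a \emph{local} Lyapunov function, that is, one whose density at $x$ involves only the state and finitely many of its derivatives at $x$.

Local Lyapunov functions have been developed for systems without source terms in $H^2$~\cite{cab,cba} and in $C^1$~\cite{cb}, and with source terms in, for instance,~\cite{book,gugat}. The results closest to ours are the following. Bastin and Coron~\cite{bc} showed that a diagonal quadratic control Lyapunov function exists only if a Riccati equation is solvable on the whole interval, which fails for unit speeds and a constant coupling $M>\pi/2$. Hayat~\cite{hayat} found the analogous obstruction for diagonal $C^1$ Lyapunov functions. These results do not cover cross terms between components and derivatives, or more general densities, and they do not measure by how much monotonicity must fail. Other works give limits for particular controllers, such as proportional ones~\cite{book,hwz}, or extend the nonlocal construction of~\cite{cvkb} to $n\times n$ systems~\cite{hvdk}.

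Our main result (Theorem~\ref{th-main}) concerns smooth quasilinear systems whose linear part has unit speeds and coupling $M$. For $\eta>0$ and large $M$, it gives an overshoot $\e^{(1-\eta)M}$ for every input and every local function (Definition~\ref{def-local}) of order at most $\kappa(\eta)M$. No bound is placed on the weights or on their conditioning. Backstepping has overshoot $\e^{M}$, up to a power of $M$, for the linear system with unit reflection (Proposition~\ref{pr-bs}). Hence, on that system, neither a change of controller nor a local change of the $H^2$ norm improves the exponent achieved in~\cite{cvkb}. On the other hand, $O(M)$ derivatives are enough to remove the overshoot altogether (Theorem~\ref{th-conv}). The number of derivatives needed to replace the Volterra transformation is therefore of the exact order $M$. For smooth variable coefficients we prove that this number is finite, and that it tends to infinity when couplings whose product is positive at one point are scaled up (Theorems~\ref{th-var} and~\ref{th-conv}).

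The lower bound rests on solutions whose derivatives at each point $x$ come to dominate, in every direction and before the control can arrive, their own initial values \emph{at the same point}. Weights cannot hide such growth. This is a quantitative form of what is known as absolute instability, and it uses the cutoff functions of Ehrenpreis~\cite[\S1.3]{hormander}. The upper bound follows the plan of~\cite{cvkb}, with a differential operator in place of the Volterra transformation. It borrows three known ideas: Lyapunov functions of an augmented state obtained from the Kalman--Yakubovich--Popov lemma~\cite{bliman}, storage functions that are quadratic in time derivatives~\cite{wt}, and rational approximation of a Bezout identity~\cite{cz}.

Section~\ref{s-prob} states the problem, and Section~\ref{s-lin} treats the linear system. Section~\ref{s-main} contains the three theorems and the proof of the two lower bounds. The upper bound is proved in Section~\ref{s-proof}, and Section~\ref{s-concl} lists what remains open. The appendices construct the transformation and prove two technical lemmas.

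\section{Problem statement}\label{s-prob}
Let $w=[u\ v]^T$ solve
\begin{equation}\label{sys}
w_t=\Sigma(w,x)w_x+h(w,x),\qquad x\in[0,1],\ t\ge0,
\end{equation}
with boundary conditions
\begin{equation}\label{bc}
u(0,t)=G_0(v(0,t)),\qquad v(1,t)=U(t).
\end{equation}
We assume throughout that $\Sigma$, $h$ and $G_0$ are $C^\infty$, that $h(0,x)=0$ and $G_0(0)=0$, and that the linear part of the system is
\begin{equation}\label{lin}
u_t+\epsilon_1(x)u_x=c_1(x)v,\qquad v_t-\epsilon_2(x)v_x=c_2(x)u,\qquad u(0,t)=qv(0,t),
\end{equation}
with $\epsilon_1,\epsilon_2>0$ and $q=G_0'(0)$. A diagonal rescaling brings every smooth system of the class considered in~\cite{cvkb} to this form. The \emph{model case} is
\begin{equation}\label{model}
\epsilon_1=\epsilon_2=1,\qquad c_1=c_2=M>0 .
\end{equation}
Write $j^kw=(w,w_x,\dots,\partial_x^kw)\in\R^{2k+2}$.

\begin{definition}\label{def-local}
A \emph{local function of order $k$} is a functional
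\[
V(w)=\int_0^1Q(x,j^kw(x))\,dx\qquad\text{or}\qquad V(w)=\operatorname*{ess\,sup}_{x\in[0,1]}Q(x,j^kw(x)),
\]
where $Q:[0,1]\times\R^{2k+2}\to[0,\infty)$ is continuous and, for some $\delta_0>0$,
\begin{equation}\label{Qstar}
Q_*(x,J)\le Q(x,J)\le2Q_*(x,J)\qquad\text{for }|J|\le\delta_0 .
\end{equation}
Here each $Q_*(x,\cdot)$ is an even convex function on $\R^{2k+2}$ that vanishes exactly at $0$.
\end{definition}

\begin{remark}
The definition covers every nonnegative $C^2$ density that vanishes at $J=0$ with a positive definite Hessian. It thus includes the $H^2$ Lyapunov functions of~\cite{book,cba}, with any cross terms that preserve positivity. It also includes weighted $W^{k,p}$ and $C^k$ norms. By convexity, $V(\Lambda w)\ge\frac\Lambda2V(w)>0$ whenever $\Lambda\ge1$ and $\Lambda w\neq0$ is small in $C^k$.
\end{remark}

Our problem is to find how much a local function must increase along small solutions, when $U$ is chosen in the best possible way.

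\section{Overshoot of $2\times2$ hyperbolic linear systems}\label{s-lin}

\subsection{Scalar equation and a growing solution}
On smooth solutions of
\begin{equation}\label{kg}
p_{\tau\tau}-p_{yy}=p,\qquad (y,\tau)\in\R^2,
\end{equation}
the operator $Z=\partial_\tau+\partial_y$ has the inverse $\partial_\tau-\partial_y$. Thus $R(Z)p$ is defined for every real Laurent polynomial $R(\zeta)=\sum_{|j|\le n}R_j\zeta^j$. We say that such an $R$ has degree at most $n$, and put $\|R\|=\sum|R_j|$. The operators $\partial_\tau$ and $\partial_y$ correspond to
\[
s(\zeta)=\tfrac12(\zeta+\zeta^{-1}),\qquad \nu(\zeta)=\tfrac12(\zeta-\zeta^{-1}).
\]

Fix an even smooth probability density that is supported in $[-1,1]$ and bounded by $1$. For $n\ge1$, let $\chi$ be its convolution with $n$ copies of $\frac12\mathbf 1_{[-1,1]}$. Then $\chi$ is an even probability density supported in $[-2n,2n]$. The derivative of each copy is a measure of total variation $1$, so $|\chi^{(j)}|\le1$ for $j\le n$. Let $D=D_0n$, where $D_0\ge4$ is an absolute constant fixed below, and let $p$ solve (\ref{kg}) with
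\[
p(y,0)=0,\qquad p_\tau(y,0)=p_1(y):=\chi(y+D)-\chi(y-D).
\]

\begin{proposition}\label{pr-scalar}
The function $p$ is odd in $y$ and vanishes where $\bigl||y|-D\bigr|>2n+|\tau|$. For every $R$ of degree at most $n$,
\begin{equation}\label{early}
|R(Z)p(y,\tau)|\le4^n\e^{|\tau|}\|R\| .
\end{equation}
Moreover, for $\eta\in(0,1)$ and $A\ge2$ there exists $T_0=T_0(\eta,A)$ such that, if $T\ge T_0n$ and $D/4\le|y|\le AD$, then
\begin{equation}\label{late}
\int_T^{(1+\eta)T}|R(Z)p(y,\tau)|\,d\tau\ge\e^{(1-\eta)T}\|R\| .
\end{equation}
\end{proposition}

\begin{proof}
The solution is odd in $\tau$, and for $\tau>0$ it is given by Riemann's formula
\[
p(y,\tau)=\frac12\int_{|y-y'|<\tau}I_0\Bigl(\sqrt{\tau^2-(y-y')^2}\Bigr)p_1(y')\,dy' .
\]
This gives the parity in $y$ and the support. It also expresses $p$ and $p_\tau$ as convolutions of $p_1$ with positive measures of masses $\sinh\tau$ and $\cosh\tau$. Hence $|\partial_y^ip|$ and $|\partial_y^ip_\tau|$ are at most $\e^{|\tau|}$ for $i\le n$. By (\ref{kg}), each $Z^jp$ with $|j|\le n$ is a signed sum of at most $4^n$ such terms, which proves (\ref{early}).

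To prove (\ref{late}), normalize $\|R\|=1$ and put $\tilde\chi(\nu)=\int\chi(y)\cosh(\nu y)\,dy$. Insert into Riemann's formula the identity
\begin{equation}\label{bessel}
I_0\bigl(\sqrt{\tau^2-y^2}\bigr)=\frac1{2\pi}\int_{-\pi}^{\pi}\e^{\tau\cos\theta+\mathrm iy\sin\theta}d\theta .
\end{equation}
With $\zeta=\e^{\mathrm i\theta}$ the integrand is $\e^{s\tau+\nu y}$, on which $Z$ acts as multiplication by $\zeta$. Grouping $\theta$ with $-\theta$, we get for $\tau>|y|+D+2n$
\[
R(Z)p(y,\tau)=\int_0^\pi\rho(\cos\theta)\e^{\tau\cos\theta}d\theta,
\]
where
\[
\rho(s)=\frac{\sinh(\nu D)\tilde\chi(\nu)}{2\pi}\Bigl[R(\zeta)\e^{\nu y}-R(1/\zeta)\e^{-\nu y}\Bigr].
\]
The right-hand side is holomorphic for $\zeta\ne0$, invariant under $\zeta\mapsto1/\zeta$, and real for real $\zeta$. So $\rho$ is an entire function of $s$ that is real on $\R$. If $|s|\le3$, then $|\nu|\le4$ and $|\zeta^{\pm1}|\le7$, whence $|\rho(s)|\le\e^{C(A)n}$.

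For a lower bound, let $y\ge D/4$. The case $y\le-D/4$ follows by exchanging $R(\zeta)$ and $R(1/\zeta)$. By Bernstein's inequality, a polynomial of degree $2n$ is bounded on the unit circle by $C^n$ times its maximum on $[2,3]$. Applying this to $\zeta^nR(\zeta)$, we find $\zeta_0\in[2,3]$ with $|R(\zeta_0)|\ge C_0^{-n}$, where $C_0$ is absolute. At $\zeta_0$ we have $|s|\le2$, $\nu\ge3/4$, $\tilde\chi(\nu)\ge1$ and $\sinh(\nu D)\ge1$. Therefore
\[
\max_{|s|\le2}|\rho(s)|\ge\frac1{2\pi}\Bigl(C_0^{-n}\e^{3D_0n/16}-3^n\Bigr)\ge1,
\]
once $D_0$ is fixed large enough. Lemma~\ref{lem-turan} (see the Appendix), with $N=C(A)n$, gives (\ref{late}).
\end{proof}

\subsection{Pointwise amplification}
Let $\mathcal X$ be a finite-dimensional space of smooth initial conditions supported in a compact set $S\subset(0,1)$, and let $I\subset[0,1]$ be a compact interval of positive length. For $w_0\in\mathcal X$, let $w^{L}$ be the solution of (\ref{lin}) with $v(1,t)=0$. We say that $\mathcal X$ is \emph{amplified by $\Lambda$ at order $k$ on $S\times I$} if
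\begin{equation}\label{amp}
\frac1{|I|}\int_I|l\cdot j^kw^{L}(x,t)|\,dt>2\Lambda\,|l\cdot j^kw_0(x)|
\end{equation}
for all $x\in S$, all $w_0\in\mathcal X\setminus\{0\}$ and all $l\in\R^{2k+2}\setminus\{0\}$. By compactness, (\ref{amp}) has a uniform margin when $w_0$ and $l$ have unit norm. It therefore survives perturbations of $w^L$ that are small in $C^k$.

\begin{proposition}\label{pr-model}
For $\eta\in(0,1)$ there exist $\kappa,M_0>0$ with the following property. In the model case, with $M\ge M_0$ and any $q\in\R$, a space of dimension greater than $\kappa M$ is amplified by $\e^{(1-\eta)M}$ at every order $k\le\kappa M$, on a set $S\times I\subset\{x+t<1\}$.
\end{proposition}

\begin{proof}
Put $\eta'=\eta/4$, $T=(1-2\eta')M$, $m=\lfloor\kappa M\rfloor$ and $n=2m+1$. Choose $\kappa$ so small that, for large $M$,
\[
T\ge T_0(\eta',2)\,n,\qquad 2D\le\eta'M,\qquad 4^n\le\e^{\eta'M/2}.
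\]
Let $S=M^{-1}[D-2n,D+2n]$ and $I=M^{-1}[T,(1+\eta')T]$. On $S\times I$ we have $x<\eta'$ and $t\le1-\eta'$.

For a real polynomial $H$ of degree at most $m$, let $\tilde p=H(\partial_\tau)p$ and
\[
u(x,t)=\bigl[(1-qZ^{-1})\tilde p\bigr](Mx,Mt),\qquad v(x,t)=\bigl[(Z-q)\tilde p\bigr](Mx,Mt).
\]
These functions solve the two equations of (\ref{lin}). The boundary condition also holds, because $u-qv=(1+q^2-2q\partial_\tau)\tilde p$ is odd in $y$. Let $\mathcal X$ consist of their values on $[0,1]$ at $t=0$, which are supported in $S$. By finite speed of propagation, $[u\ v]^T=w^L$ for $x+t<1$.

For $k\le m$ and $l\neq0$ we have $l\cdot j^kw^L(x,t)=R(Z)p(Mx,Mt)$ there, with
\[
R(\zeta)=\bigl(l_1(\nu)+\zeta\, l_2(\nu)\bigr)(1-q/\zeta)H(s).
\]
Here $l_1,l_2$ are polynomials of degree at most $k$, not both zero, so $R$ has degree at most $n$. A generic value of $\nu$ is taken at two different points $\zeta$, so the first factor is not identically zero. Hence $R\ne0$ if $H\neq0$. By (\ref{late}), a nonzero $H$ therefore gives a nonzero initial condition, and $\dim\mathcal X=m+1$.

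By Proposition~\ref{pr-scalar}, the left-hand side of (\ref{amp}) is at least $M^{-1}\e^{(1-3\eta')M}\|R\|$, while $|l\cdot j^kw_0(x)|\le\e^{\eta'M/2}\|R\|$. This proves (\ref{amp}) as soon as $\e^{\eta'M/2}>2M$.
\end{proof}

\begin{proposition}\label{pr-var}
Suppose that $c_1(x_0)c_2(x_0)>0$ for some $x_0\in(0,1)$, and replace $c_i$ by $Mc_i$ in (\ref{lin}). Fix integers $k,m\ge0$ and $\Lambda\ge1$. For all large $M$, a space of dimension $m+1$ is amplified by $\Lambda$ at order $k$ on a set $S\times I$ that lies within $O(1/M)$ of $(x_0,0)$.
\end{proposition}

\begin{proof}
In the variables $x'=M(x-x_0)$ and $t'=Mt$, the coefficients converge in $C^\infty_{\rm loc}$ to their values at $x_0$, which we denote by $\epsilon_i,c_i$. Solutions with a fixed compactly supported initial condition then converge in $C^k$ on bounded time intervals. Rescaling only changes $l$ in (\ref{amp}). So it suffices to prove (\ref{amp}) for the limit system on the whole line, with some compact $S$ and $I$.

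Set
\[
\sigma_0=\sqrt{\frac{c_1c_2}{\epsilon_1\epsilon_2}},\qquad b=\frac{\epsilon_1-\epsilon_2}{\epsilon_1+\epsilon_2},\qquad a=\frac{2\sigma_0\epsilon_1\epsilon_2}{\epsilon_1+\epsilon_2},\qquad y=\sigma_0x',\qquad\tau=at'+by .
\]
Then $\partial_{t'}+\epsilon_1\partial_{x'}=\sigma_0\epsilon_1Z$ and $\partial_{t'}-\epsilon_2\partial_{x'}=\sigma_0\epsilon_2Z^{-1}$. Hence $u=H(\partial_\tau)p$ and $v=(\sigma_0\epsilon_1/c_1)Zu$ solve the limit system. Take $\deg H\le m$ and $n=k+m+1$. On the line $t'=0$, where $\tau=by$, these solutions are supported in $S=\{D/4\le|y|\le AD\}$ with $A=2/(1-|b|)$.

The operator $\partial_{x'}$ corresponds to $\sigma_0(\nu+bs)$, which takes a generic value twice because $|b|<1$. As in the previous proof, $l\cdot j^kw=R(Z)p$ with $R\ne0$ of degree at most $n$, and the initial conditions form a space of dimension $m+1$. By (\ref{early}), $|R(Z)p|\le4^n\e^{AD}\|R\|$ on $S$ at $t'=0$. For large $T$, as $t'$ runs over $I=[0,2T/a]$, the variable $\tau$ covers $[T,3T/2]$. By (\ref{late}) with $\eta=1/2$, the mean of $|R(Z)p|$ over $I$ is at least $\e^{T/2}\|R\|/(2T)$. Taking $T$ large enough gives (\ref{amp}).
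\end{proof}

\subsection{Overshoot of the backstepping controller}
In the model case with $q=1$, the transformation $\gamma=w-\int_0^xK(x,\xi)w(\xi)d\xi$ of~\cite{cvkb}, with inverse $w=\gamma+\int_0^xL(x,\xi)\gamma(\xi)d\xi$, maps the linear closed loop to
\begin{equation}\label{target}
\alpha_t=-\alpha_x,\quad\beta_t=\beta_x,\quad\alpha(0,t)=\beta(0,t),\quad\beta(1,t)=a(0)\e^{-d_1t}+b(0)\e^{-d_2t}.
\end{equation}
Here $\gamma=[\alpha\ \beta]^T$, and $d_1\ne d_2$ are fixed positive numbers. The initial values $a(0),b(0)$ of the dynamic extension are chosen to match $\beta(1,0)$ and $\beta_x(1,0)$.

\begin{proposition}\label{pr-bs}
Consider (\ref{lin}) in the model case, with $q=1$, $M\ge1$ and this controller. There exists $C$, depending only on $d_1,d_2$, such that
\[
\|w(\cdot,t)\|_{H^2}\le CM^C\e^{M}\|w_0\|_{H^2},\qquad t\ge0,
\]
for every $w_0\in H^2$ that verifies the compatibility conditions at $x=0$.
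\end{proposition}

\begin{proof}
The kernels are explicit for constant coefficients~\cite{vk}. With $\partial_\pm=\partial_x\pm\partial_\xi$, substitution in the kernel equations of~\cite[\S3]{cvkb} shows that
\begin{align*}
K&=\frac12\begin{bmatrix}M-\partial_-&M-\partial_+\\-M-\partial_+&-M-\partial_-\end{bmatrix}I_0\bigl(M\sqrt{x^2-\xi^2}\bigr),\\
L&=\frac12\begin{bmatrix}M+\partial_-&M+\partial_+\\\partial_+-M&\partial_--M\end{bmatrix}J_0\bigl(M\sqrt{x^2-\xi^2}\bigr).
\end{align*}
By (\ref{bessel}), $\|K\|_{C^2}\le CM^3\e^M$. All derivatives of $r\mapsto J_0(\sqrt r)$ are bounded on $[0,\infty)$, so $\|L\|_{C^2}\le CM^6$. The explicit solution of (\ref{target}) does not involve $M$ and satisfies $\|\gamma(\cdot,t)\|_{H^2}\le C\|\gamma(\cdot,0)\|_{H^2}$. Composing the three estimates gives the result.
\end{proof}

\section{Local Lyapunov functions for the nonlinear system}\label{s-main}
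In the first two theorems, a solution is any $w\in C^1([0,1]\times[0,1])$ that verifies (\ref{sys}) and has $w(\cdot,t)\in H^k$ for each $t$. The input need not be small, causal, or generated by a feedback.

\begin{theorem}\label{th-main}
For $\eta\in(0,1)$ there exist $\kappa,M_0>0$ such that, for $M\ge M_0$ and $q\in\R$, there is a space $\mathcal X\subset C_c^\infty((0,1);\R^2)$ of finite dimension greater than $\kappa M$ with the following property. Consider any system (\ref{sys})--(\ref{bc}) whose linear part is (\ref{lin})--(\ref{model}), and any local function $V$ of order $k\le\kappa M$. If $w_0\in\mathcal X$ is small enough, then every solution with initial condition $w_0$ verifies, whatever the input $U$,
\begin{equation}\label{main}
\sup_{0\le t\le1}V(w(\cdot,t))\ge V\bigl(\e^{(1-\eta)M}w_0\bigr).
\end{equation}
\end{theorem}

\begin{theorem}\label{th-var}
Suppose that $c_1c_2>0$ at some point, and fix integers $k,m\ge0$ and $\Lambda\ge1$. For all large $M$ there is a space $\mathcal X\subset C_c^\infty((0,1);\R^2)$ of dimension $m+1$ with the following property. Consider any equation (\ref{sys}) whose linear part has speeds $\epsilon_i$ and couplings $Mc_i$, and any local function $V$ of order $k$. If $w_0\in\mathcal X$ is small enough, then every solution with initial condition $w_0$ verifies $\sup_{0\le t\le1}V(w(\cdot,t))\ge V(\Lambda w_0)$, whatever its boundary values at both ends.
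\end{theorem}

\begin{proof}[Proof of Theorems~\ref{th-main} and~\ref{th-var}]
Take $\mathcal X$, $S$ and $I$ from Proposition~\ref{pr-model}, with $\Lambda=\e^{(1-\eta)M}$, or from Proposition~\ref{pr-var}. Let $w_0\in\mathcal X$ have norm $\varepsilon$. We use two standard facts~\cite{liyu,li}.

First, for small $\varepsilon$ the problem (\ref{sys})--(\ref{bc}) with $U=0$ has a smooth solution $\bar w$ on $[0,1]^2$, of size $O(\varepsilon)$ in $C^{k+1}$. The difference $\bar w-w^L$ solves the linear problem with sources that are $O(\varepsilon^2)$ in $C^k$, so it is $O(\varepsilon^2)$ in $C^k$.

Second, $C^1$ solutions are unique in domains of determinacy. In Theorem~\ref{th-main}, $w=\bar w$ below the characteristic of $\bar w$ that enters at $(1,0)$, and this curve tends to $x+t=1$ as $\varepsilon\to0$. In Theorem~\ref{th-var}, $w=\bar w$ below the two characteristics that enter at $(0,0)$ and $(1,0)$. In both cases $w=\bar w$ near $S\times I$. Hence, for small $\varepsilon$, (\ref{amp}) holds with $w$ in place of $w^L$.

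Fix $x\in S$, and write $J(t)=j^kw(x,t)$ and $J_*=2\Lambda J(0)$. Let $J\mapsto l\cdot J-b$ be a supporting affine function of $Q_*(x,\cdot)$ at $J_*$. Since $Q_*$ is even, $Q_*(x,J)\ge|l\cdot J|-b$ for all $J$. Using (\ref{Qstar}) and (\ref{amp}), we obtain for small $\varepsilon$
\begin{align*}
\frac1{|I|}\int_IQ(x,J(t))\,dt&\ge\frac1{|I|}\int_I|l\cdot J(t)|\,dt-b\ge l\cdot J_*-b\\
&=Q_*(x,J_*)\ge2Q_*(x,\Lambda J(0))\ge Q(x,\Lambda J(0)).
\end{align*}
Outside $S$ we have $Q(x,\Lambda j^kw_0)=0$, and $Q\ge0$ everywhere. Integrating over $S$, or taking the supremum, finishes the proof.
\end{proof}

\begin{remark}
In Theorem~\ref{th-main} one may impose up to $\kappa M$ linear conditions on $w_0\neq0$. So the conclusion is unaffected by that many linear compatibility conditions, or by adding to $V$ that many squares of arbitrary \emph{nonlocal} linear functionals. In particular, one can cancel the linear parts of $a(0)$ and $b(0)$. It follows that, in the model case, the constant in the squared $H^2$ estimate of~\cite[Theorem~4.1]{cvkb} is at least $\e^{(2-o(1))M}$. By Proposition~\ref{pr-bs}, the factor $1-\eta$ in (\ref{main}) cannot be replaced by $1+\eta$.
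\end{remark}

Our last theorem shows that the obstruction disappears at higher order.

\begin{theorem}\label{th-conv}
Consider any system (\ref{sys})--(\ref{bc}) as in Section~\ref{s-prob}, and let $\lambda>0$. There exist $k\ge2$, a real monic polynomial $P_v$ of degree $k$, a real polynomial $P_u$ of degree less than $k$, a local function $V$ of integral type and order $k$, and $\delta,c>0$, such that:
\begin{enumerate}
\item[(i)] $c^{-1}\|w\|_{H^k}^2\le V(w)\le c\|w\|_{H^k}^2$ whenever $\|w\|_{H^k}\le\delta$;
\item[(ii)] $\dot V\le-2\lambda V$, as long as $\|w(\cdot,t)\|_{H^k}\le\delta$, along every $C^{k+1}$ solution with the feedback
\begin{equation}\label{feedback}
P_v(\partial_t)U(t)+P_u(\partial_t)u(1,t)=0 .
\end{equation}
\end{enumerate}
If $\epsilon_i$ and $c_i$ are constant, one can take $k\le C_*(1+\lambda+|c_1|+|c_2|)$, where $C_*$ depends only on $\epsilon_1,\epsilon_2,q$.
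\end{theorem}

The law (\ref{feedback}) is a strictly proper controller with $k$ states that measures only $u(1,t)$. Started at rest, it is compatible to all orders with every compactly supported smooth initial condition, and so with those of Theorem~\ref{th-main}. In the model case with $q$ and $\lambda$ fixed, the least order of a local Lyapunov function therefore lies between two positive multiples of $M$, for large $M$.

\section{Proof of Theorem~\ref{th-conv}}\label{s-proof}

\subsection{Preliminary definitions}
Solved for $w_x$, the linear system reads $w_x=Bw_t+Ew$, where
\[
B=\begin{bmatrix}-1/\epsilon_1&0\\0&1/\epsilon_2\end{bmatrix},\qquad
E=\begin{bmatrix}0&a_1\\-a_2&0\end{bmatrix},\qquad a_i=\frac{c_i}{\epsilon_i}.
\]
For a $2\times2$ matrix $F(x,s)$, with operator norm $|F|$, define
\[
\mathcal DF=F_x+F(sB+E)-sBF .
\]
If $F$ is a polynomial in $s$ and $w$ solves the linear system, then $\gamma=F(x,\partial_t)w$ verifies $\gamma_x=B\gamma_t+(\mathcal DF)(x,\partial_t)w$. Thus $\mathcal DF=0$ is the analogue of the kernel equations. Put
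\[
\Pi=\{s\in\mathbb C:\re s\ge-\lambda\},\qquad\mu=2+2\lambda\max_{i,x}\frac1{\epsilon_i(x)} .
\]
The next result is proved in Appendix~\ref{app-A}.

\begin{proposition}\label{pr-F}
There exist $\sigma>\lambda$, $\Gamma\ge1$, $k\ge2$, a matrix $F(x,s)$, and a matrix
\[
\hat F(x,s)=\mathrm{Id}+\sum_{j=1}^k\hat F_j(x)(s+\sigma)^{-j}
\]
with real smooth coefficients, such that on $[0,1]\times\Pi$
\begin{gather}
\det F=1,\qquad qF_{21}(0,s)+F_{22}(0,s)=1,\qquad|F|\le\Gamma,\label{Fexact}\\
|\hat F-F|+|\mathcal D\hat F|\le\frac{\e^{-\mu}}{20(1+|q|)\Gamma^2}.\label{Fapprox}
\end{gather}
For constant coefficients, $k\le C_*(1+\lambda+|c_1|+|c_2|)$.
\end{proposition}

Let $P=(s+\sigma)^k\hat F$ and $\Gamma_1=5(1+|q|)\Gamma$. The matrix polynomial $P$ has leading coefficient $\mathrm{Id}$, so $\mathcal DP$ has degree at most $k$. Since $\det F=1$, we have $|F^{-1}|=|F|\le\Gamma$, and (\ref{Fapprox}) gives $|\hat F|,|\hat F^{-1}|\le2\Gamma$. Consequently, on $\Pi$,
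\begin{equation}\label{gain1}
\det P\neq0,\qquad|(\mathcal DP)P^{-1}|\le\frac{\e^{-\mu}}{2\Gamma_1}.
\end{equation}
Define $[P_\alpha\ P_\beta]^T=P(0,s)[q\ 1]^T$. The polynomial $P_\beta$ is monic of degree $k$, and on $\Pi$
\begin{equation}\label{gain2}
|P_\beta|\ge\tfrac12|s+\sigma|^k,\qquad|P_\alpha/P_\beta|\le\tfrac45\Gamma_1 .
\end{equation}

\subsection{Transformation and target system}
Let $w$ be a $C^{k+1}$ solution of (\ref{sys})--(\ref{bc}) with $\|w(\cdot,t)\|_{H^k}\le\delta$. Put $W_j=\partial_t^jw$ and $W=(W_0,\dots,W_k)$. By (\ref{sys}), $W$ is a smooth function of $(x,j^kw)$ whose differential at $j^kw=0$ is invertible. For small $\delta$, Sobolev's inequality gives $W_j=O(\delta)$ for $j<k$, and $|W|$ is comparable to $|j^kw|$. In this section implicit constants may depend on everything except $\delta$.

Let $\tilde B=\Sigma(w,x)^{-1}=B+O(\delta)$. Solving (\ref{sys}) for $w_x$ and differentiating in time, we get
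\begin{equation}\label{Wx}
\partial_xW_j=\tilde BW_{j+1}+EW_j+O(\delta|W|),\qquad0\le j\le k .
\end{equation}
Indeed, each remaining term contains at least two factors among $W_0,\dots,W_k$, whose indices add up to at most $k+1$. Since $k\ge2$, at most one of them is $W_k$.

Define $\gamma=[\alpha\ \beta]^T=P(x,\partial_t)w$ and $r=(\mathcal DP)(x,\partial_t)w$. Both are linear in $W$. From (\ref{Wx}) and $\gamma_t=W_{k+1}+O(|W|)$ we obtain the target system
\begin{equation}\label{tnl}
\gamma_x=\tilde B\gamma_t+r+O(\delta|W|).
\end{equation}
We choose $[P_u\ P_v]$ to be the second row of $P(1,s)$, so that (\ref{feedback}) means $\beta(1,t)=0$. At the other end, with $v_0(t)=v(0,t)$ and $Y=(v_0,\dots,v_0^{(k)})$,
\begin{equation}\label{tbc}
\alpha(0,t)=P_\alpha(\partial_t)v_0+O(\delta|Y|),\qquad\beta(0,t)=P_\beta(\partial_t)v_0+O(\delta|Y|).
\end{equation}

\subsection{Growth of a weighted norm of $\gamma$}
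Let $\omega_1=\e^{-\mu x}$, $\omega_2=\Gamma_1^2\e^{\mu x}$ and $\Omega=\operatorname{diag}(\omega_1,\omega_2)$. As in~\cite{cba,cvkb}, we correct the weights by a state-dependent off-diagonal term:
\[
\Phi=\begin{bmatrix}-\omega_1&\psi\\\psi&\omega_2\end{bmatrix},\qquad
\psi=\frac{\omega_1\tilde B_{12}+\omega_2\tilde B_{21}}{\tilde B_{22}-\tilde B_{11}} .
\]
Then $\Phi\tilde B$ is symmetric and equals $\operatorname{diag}(\omega_1/\epsilon_1,\omega_2/\epsilon_2)+O(\delta)$. Moreover $\partial_x\Phi=\mu\Omega+O(\delta)$ and $\partial_t(\Phi\tilde B)=O(\delta)$. By (\ref{tnl}), the density $Q_1=\gamma^T\Phi\tilde B\gamma$ verifies
\[
\partial_tQ_1=\partial_x(\gamma^T\Phi\gamma)-\mu\gamma^T\Omega\gamma-2\gamma^T\Phi r+O(\delta|W|^2).
\]
Now $2|\gamma^T\Phi r|\le\gamma^T\Omega\gamma+r^T\Omega r+O(\delta|W|^2)$. With the definition of $\mu$, this gives
\begin{equation}\label{Q1}
(\partial_t+2\lambda)Q_1\le\partial_x(\gamma^T\Phi\gamma)-\e^{-\mu}|\gamma|^2+\Gamma_1^2\e^{\mu}|r|^2+O(\delta|W|^2).
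\end{equation}
Since $\beta(1,t)=0$, the flux at $x=1$ is $-\omega_1\alpha^2\le0$. Hence, by (\ref{tbc}),
\begin{equation}\label{flux}
\bigl[\gamma^T\Phi\gamma\bigr]_0^1\le(P_\alpha(\partial_t)v_0)^2-\Gamma_1^2(P_\beta(\partial_t)v_0)^2+O(\delta|Y|^2).
\end{equation}

\subsection{Construction of the Lyapunov function}
By (\ref{gain1}) and Lemma~\ref{lem-store}, there are $\nu_0>0$ and a positive definite quadratic form $Q_2$ in $(W_0,\dots,W_{k-1})$, depending smoothly on $x$, such that
\begin{equation}\label{Q2}
(\partial_t+2\lambda)Q_2\le\e^{-\mu}|\gamma|^2-\Gamma_1^2\e^{\mu}|r|^2-\nu_0|W|^2 .
\end{equation}
Let $\bar v=(v,\dots,\partial_t^{k-1}v)$. By (\ref{gain2}) and the same lemma, after decreasing $\nu_0$, there is a positive definite form $Q_3=\bar v^TN\bar v$ such that
\begin{equation}\label{Q3}
(\partial_t+2\lambda)Q_3|_{x=0}\le\Gamma_1^2(P_\beta(\partial_t)v_0)^2-(P_\alpha(\partial_t)v_0)^2-\nu_0|Y|^2 .
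\end{equation}
Define $V=\int_0^1(Q_1+Q_2)\,dx+Q_3|_{x=0}$. Adding (\ref{Q1})--(\ref{Q3}), we find
\[
\dot V+2\lambda V\le-\bigl(\nu_0-O(\delta)\bigr)\Bigl(\int_0^1|W|^2dx+|Y|^2\Bigr),
\]
which proves (ii) for small $\delta$.

It remains to write $V$ with a positive density. For every integer $\ell\ge1$,
\[
V=\int_0^1Q\,dx,\qquad Q=Q_1+Q_2-\partial_x\bigl[(1-x)^\ell Q_3\bigr].
\]
The vector $\bar v_x$ is a smooth function of $(x,j^kw)$, and it is $O(|W|)$ by (\ref{Wx}). Completing the square,
\[
-\partial_x\bigl[(1-x)^\ell Q_3\bigr]=\ell(1-x)^{\ell-1}\bar v^TN\bar v-2(1-x)^\ell\bar v^TN\bar v_x\ge-\frac1\ell\bar v_x^TN\bar v_x .
\]
Since $\gamma-W_k$ is linear in $W_0,\dots,W_{k-1}$, the sum $Q_1+Q_2$ is comparable to $|W|^2$. For a fixed large $\ell$, the density $Q$ is therefore comparable to $|j^kw|^2$ whenever $|j^{k-1}w|$ is small. This proves (i). In particular $Q$ has a positive definite Hessian at the origin. After multiplication by a cutoff function of $j^{k-1}w$, it satisfies Definition~\ref{def-local}. \qed

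\section{Concluding remarks}\label{s-concl}
For strong couplings of equal sign, the Lyapunov function of~\cite{cvkb} cannot be replaced by a local $H^2$ function in the sense of Definition~\ref{def-local}, whichever controller is used. In the linear model case with $q=1$, backstepping already has the best overshoot exponent allowed by local norms of order $o(M)$. The overshoot can be removed at an order proportional to $M$.

Several questions remain open. The constants in our two bounds on the order are far apart, and we do not know whether the least order divided by $M$ converges. For variable coefficients we have shown that the order is finite and diverges, but not at what rate. Finally, the lower bounds use the pointwise nonnegativity of the density. They do not cover densities of indefinite sign whose integral is positive only on the states compatible with a given nonlocal feedback.

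\appendix
\section{Construction of the transformation}\label{app-A}
We prove Proposition~\ref{pr-F}. Put
\[
a_0=\frac1{\epsilon_1}+\frac1{\epsilon_2},\qquad t_F=\int_0^1a_0\,dx,\qquad\bar a=1+\max_x(|a_1|+|a_2|).
\]
Constants $C$ depend only on the speeds and on $q$. We write $\mathcal E$ for any quantity $\exp\bigl(C(\bar a+\max\{0,-\re s\})\bigr)$, where $C$ may change from one occurrence to the next.

\subsection{Equations for the rows and a Bezout identity}
If $F$ has rows $g$ and $f$, the equation $\mathcal DF=0$ reads
\begin{align}
g_1'&=a_2g_2,&g_2'&=-sa_0g_2-a_1g_1,\label{eq-g}\\
f_1'&=sa_0f_1+a_2f_2,&f_2'&=-a_1f_1,\label{eq-f}
\end{align}
where primes denote $\partial_x$. The bracket $[g,f]=g_1f_2-g_2f_1$ is then independent of $x$. We always integrate (\ref{eq-g}) from $x=0$ and (\ref{eq-f}) from $x=1$. In these directions, Gronwall's inequality bounds a solution by $\mathcal E$ times the size of its initial value and of any added source term.

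Let $g^0$ solve (\ref{eq-g}) with $g^0(0)=(1,-q)$. Then $[g^0,f]=qf_1(0)+f_2(0)$ for every solution $f$ of (\ref{eq-f}).

\begin{lemma}\label{lem-bezout}
There is a solution $f^0$ of (\ref{eq-f}), entire in $s$ and real for real $s$, such that $[g^0,f^0]=1$ and $|f^0|\le(1+|s|)\mathcal E$.
\end{lemma}

\begin{proof}
Let $\Delta(s)=g^0_1(1,s)$. The ratio $\zeta=g_2^0/g_1^0$ solves $\zeta'=-sa_0\zeta-a_1-a_2\zeta^2$, with $\zeta(0)=-q$. If $\re s\ge\sigma_1:=C\bar a$, with $C\ge1$ large enough, then $|\zeta|$ is decreasing wherever it equals $1+|q|$. So $|\zeta|<1+|q|$ on $[0,1]$, and $\Delta=\exp\int_0^1a_2\zeta\,dx$ verifies $|1/\Delta|\le\e^{C\bar a}$.

Hence $1/(s\Delta)$ belongs to the Hardy space $H^2$ of the half-plane $\re s>\sigma_1$. By the Paley--Wiener theorem it equals $\int_0^\infty\e^{-st}\phi(t)dt$, where $\phi$ is real and $\|\e^{-\sigma_1t}\phi\|_{L^2}\le\e^{C\bar a}$. Define the entire functions
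\[
r_1(s)=s\int_0^{t_F}\e^{-st}\phi(t)\,dt,\qquad r_2(s)=\e^{st_F}\bigl(1-\Delta(s)r_1(s)\bigr).
\]
Both are bounded by $(1+|s|)\mathcal E$. For $r_2$ this follows from the definition if $\re s\le\sigma_1+1$, and otherwise from $r_2=s\Delta\int_0^\infty\e^{-st}\phi(t+t_F)\,dt$.

Let $\bar g$ solve (\ref{eq-g}) with $\bar g(0)=(0,1)$. Liouville's formula gives $[g^0(1),\bar g(1)]=\e^{-st_F}$. Let $f^0$ solve (\ref{eq-f}) with $f^0(1)=(0,r_1)+r_2\bar g(1)$. Then $[g^0,f^0]=\Delta r_1+\e^{-st_F}r_2=1$.
\end{proof}

\subsection{Correction of an approximate solution}
Let $\sigma>\lambda$ and $z=s+\sigma$. Let $\tilde F(x,s)$, with rows $\tilde g$ and $\tilde f$, be a polynomial of degree $m$ in $1/z$ with real smooth coefficients. Let $g^1$ and $f^1$ solve (\ref{eq-g}) and (\ref{eq-f}) with $g^1(0)=\tilde g(0)$ and $f^1(1)=\tilde f(1)$. Define $F$ by its rows
\begin{equation}\label{glue}
f=f^1+(1-[g^0,f^1])f^0,\qquad g=g^1+(1-[g^1,f])g^0 .
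\end{equation}
Then $\mathcal DF=0$ and $[g^0,f]=[g,f]=1$, so the two identities in (\ref{Fexact}) hold. The matrix $F$ is real for real $s$, and holomorphic except for a pole of order at most $2m$ at $z=0$. Also,
\begin{equation}\label{Fsize}
|F|\le(1+|s|)\,\mathcal E\,\bigl(1+\max_x|\tilde F|\bigr)^2 .
\end{equation}

\begin{lemma}\label{lem-close}
Fix $s\ne-\sigma$. Let $F^*(x)$ be a $C^1$ matrix such that $|F^*|\le4\e^{\bar a}$ and, on $[0,1]$,
\[
|\tilde F-F^*|+|\mathcal DF^*|+|\det F^*-1|+|qF^*_{21}(0)+F^*_{22}(0)-1|\le\theta\le1 .
\]
Then $|F-F^*|\le(1+|s|)\mathcal E\theta$.
\end{lemma}

\begin{proof}
Let $g^*,f^*$ be the rows of $F^*$. Gronwall's inequality gives $|g^1-g^*|+|f^1-f^*|\le\mathcal E\theta$. Evaluating at $x=0$, we get $|1-[g^0,f^1]|\le\mathcal E\theta$, and so $|f-f^*|\le(1+|s|)\mathcal E\theta$. The same bound holds for
\[
1-[g^1,f]=(1-\det F^*)-[g^1-g^*,f^*]-[g^1,f-f^*],
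\]
and hence for $g-g^*$.
\end{proof}

\subsection{Smooth coefficients}
Take $\sigma=\lambda+1$. Equation (\ref{eq-f}) has a formal solution $\sum_{j\ge0}f^{(j)}(x)s^{-j}$ with $qf_1(0)+f_2(0)=1$. It is given by $f^{(0)}=(0,1)$ and, for $j\ge1$,
\[
a_0f_1^{(j)}=(f_1^{(j-1)})'-a_2f_2^{(j-1)},\qquad f_2^{(j)}(x)=-qf_1^{(j)}(0)-\int_0^xa_1f_1^{(j)}d\xi .
\]
In the same way, (\ref{eq-g}) has a formal solution with leading term $(1,0)$. The bracket of the two series is independent of $x$ and has leading term $1$, so we may divide $g$ by it. Expand both rows in powers of $1/z$, and let $\tilde F$ be the truncation after $z^{-4}$.

For large $s\in\Pi$, Lemma~\ref{lem-close} applies with $F^*=\tilde F$ and $\theta=O(|s|^{-4})$. It gives $F-\tilde F=O(|s|^{-3})$, and the differential equation then gives $(F-\tilde F)_x=O(|s|^{-2})$. In particular $F$ is bounded on $[0,1]\times\Pi$, which fixes $\Gamma$.

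The map $s\mapsto1/z$ sends $\Pi\cup\{\infty\}$ onto a closed disc centered on the real axis. As functions of $(x,1/z)$, the matrices $H=z(F-\tilde F)$ and $H_x$ are continuous up to the boundary of this disc and holomorphic inside it. Let $H^n$ be the Fej\'er means of the Taylor series of $H$ at the center. They are polynomials in $1/z$ with real smooth coefficients, and $H^n\to H$ and $H^n_x\to H_x$ uniformly. Put $\hat F=\tilde F+H^n/z$. Since $s/z$ is bounded on $\Pi$, both $\hat F-F=(H^n-H)/z$ and $\mathcal D\hat F=\mathcal D(\hat F-F)$ tend uniformly to zero. Thus (\ref{Fapprox}) holds for large $n$.

\subsection{Constant coefficients}
The root of $a_1a_2\xi^2-sa_0\xi+1=0$ that vanishes at infinity is
\[
\xi(s)=\frac{2}{sa_0\bigl(1+\sqrt{1-4a_1a_2/(sa_0)^2}\bigr)} .
\]
Take $\sigma=C(\bar a+\lambda)$, with $C\ge2$ so large that $\xi$ is holomorphic and $(1+|q|)\bar a|\xi|\le\frac12$ for $|s|\ge\sigma$. Let $F^*$ have the rows
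\[
g^*=\frac{1-qa_2\xi}{1-a_1a_2\xi^2}\,\e^{-a_1a_2\xi x}\,(1,-a_1\xi),\qquad
f^*=\frac{\e^{a_1a_2\xi x}}{1-qa_2\xi}\,(-a_2\xi,1).
\]
They solve (\ref{eq-g})--(\ref{eq-f}) and verify the two identities in (\ref{Fexact}). The matrix $F^*$ is holomorphic and bounded by $4\e^{\bar a}$ for $|z|\ge2\sigma$, and equals $\mathrm{Id}$ at infinity.

Let $m\ge\sigma$ be an integer, and let $\tilde F$ be the Laurent series of $F^*$ truncated after $z^{-m}$. Since $|z|\ge\sigma/2$ on $\Pi$, Cauchy's inequalities give
\begin{equation}\label{trunc}
|\tilde F|\le6\e^{\bar a}4^m\ \text{ on }\Pi,\qquad|\tilde F-F^*|\le8\e^{\bar a}\Bigl(\frac{2\sigma}{|z|}\Bigr)^{m+1}\ \text{ for }|z|\ge4\sigma .
\end{equation}
Define $F$ by (\ref{glue}), and put $H=F-F^*$, $\varrho=2048\sigma$ and
\[
\mathcal O=\{\varrho/2\le|z|\le2\varrho\}\cup\{s\in\Pi:|z|\ge\varrho/2\}.
\]
On $\mathcal O$ we have $\mathcal E\le\e^{C\sigma}$ and $2\sigma/|z|\le1/512$. Since $\mathcal DH=0$, we also have $|H_x|\le C|z||H|$ there. Lemma~\ref{lem-close} and (\ref{trunc}) yield
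\begin{equation}\label{Hsmall}
|zH|+|H_x|\le\theta_0:=\e^{C\sigma}512^{-m}\qquad\text{on }\mathcal O .
\end{equation}
Using (\ref{Fsize}) and (\ref{trunc}) for $|z|\le\varrho$, and (\ref{Hsmall}) for $|z|\ge\varrho$, we obtain $|F|\le\Gamma:=\e^{C\sigma}16^m$ on $\Pi$.

Let $\hat F$ be $\mathrm{Id}$ plus the principal part of $F$ at $z=0$. It has the required form, with $k=2m$. Split the Laurent series of $H$ in $|z|>2\sigma$ as $H^++H^-$, where $H^+$ contains the nonnegative powers of $z$. Since $F^*-\mathrm{Id}$ contains only negative powers, $F-\hat F=H^+$.

For $|z|\le\varrho$, we bound $H^+$ by Cauchy's inequalities on $|z|=2\varrho$. For $s\in\Pi$ with $|z|\ge\varrho$, we write $H^+=H-H^-$ and bound $H^-$ by Cauchy's inequalities on $|z|=\varrho/2$. In both cases (\ref{Hsmall}) gives $|zH^+|+|H^+_x|\le4\theta_0$. As $\mathcal D\hat F=-\mathcal DH^+$, it follows that
\[
|\hat F-F|+|\mathcal D\hat F|\le C\theta_0\qquad\text{on }[0,1]\times\Pi .
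\]
Finally, $\mu\le C\sigma$ and $\Gamma^2\theta_0\le\e^{C\sigma}2^{-m}$, with $C$ independent of $m$. So (\ref{Fapprox}) holds for some $m\le C\sigma$. This completes the proof of Proposition~\ref{pr-F}.

\section{Technical results}
The first lemma shows that an analytic density which is not too small cannot cancel the growth of a Laplace integral.

\begin{lemma}\label{lem-turan}
For $\eta\in(0,1)$ there exists $C_\eta$ with the following property. Let $N\ge1$, and let $\rho$ be entire and real on $\R$, with $\max_{|s|\le3}|\rho|\le\e^N$ and $\max_{|s|\le2}|\rho|\ge1$. Put $\Psi(\tau)=\int_0^\pi\rho(\cos\theta)\e^{\tau\cos\theta}d\theta$. Then, for $T\ge C_\eta N$,
\[
\int_T^{(1+\eta)T}|\Psi(\tau)|\,d\tau\ge\e^{(1-\eta)T}.
\]
\end{lemma}

\begin{proof}
Here constants $C$ depend only on $\eta$. Let $I_\eta=[1-\eta/20,1]$. Its harmonic measure in $\{|s|<3\}\setminus I_\eta$ is at least some $\vartheta(\eta)>0$ at points with $|s|\le2$. The two-constants theorem~\cite{ransford} gives $\max_{I_\eta}|\rho|\ge\e^{-N/\vartheta}$. Since $|\rho'|\le\e^N$ on $I_\eta$, we get $\int_{I_\eta}\rho^2ds\ge\e^{-CN}$. Thus, for $\tau\in[T,T+1]$,
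\begin{equation}\label{low}
\int_0^\pi\rho(\cos\theta)^2\e^{\tau\cos\theta}d\theta\ge\e^{\tau-0.05\eta T-CN}.
\end{equation}

The function $y\mapsto\rho(\log y)$ is holomorphic and bounded by $\e^N$ on the disc $|y-2|\le1.8$, because $|\log y|<3$ there. Let $\sum_{j=0}^db_jy^j$ be its Taylor polynomial at $y=2$ of degree $d=\lfloor\eta T\rfloor-1$. For $s\in[-1,1]$ we have $|\e^s-2|\le0.907\cdot1.8$. Cauchy's inequalities give, for these $s$,
\[
\Bigl|\rho(s)-\sum_{j=0}^db_j\e^{js}\Bigr|\le13\,\e^{N-0.09\eta T},\qquad
\sum_{j=0}^d|b_j|\le\e^N\sum_{j=0}^d\Bigl(\frac3{1.8}\Bigr)^j\le2\,\e^{N+0.52\eta T}.
\]
Replace one factor $\rho$ in (\ref{low}) by this exponential sum. The result is
\[
\e^{\tau-0.05\eta T-CN}\le2\,\e^{N+0.52\eta T}\sum_{j=0}^d|\Psi(\tau+j)|+13\pi\,\e^{2N+\tau-0.09\eta T}.
\]
If $T/N$ is large enough, the last term is at most half of the left-hand side, and $\sum_{j=0}^d|\Psi(\tau+j)|\ge\e^{(1-\eta)T}$. Integrating over $\tau\in[T,T+1]$ proves the lemma.
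\end{proof}

The second lemma uses the strict bounded real lemma~\cite[Chapter~7]{dp}, in the following form. Let $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ be real matrices, with $\mathsf A$ Hurwitz and $\sup_{\re s\ge0}|\mathsf C(s-\mathsf A)^{-1}\mathsf B+\mathsf D|<b$. Then there is a symmetric $N>0$ such that
\[
2X^TN(\mathsf AX+\mathsf B\gamma)+|\mathsf CX+\mathsf D\gamma|^2-b^2|\gamma|^2
\]
is negative definite in $(X,\gamma)$.

\begin{lemma}\label{lem-store}
Let $P$ be a real square matrix polynomial of degree $k$, with leading coefficient $\mathrm{Id}$ and $\det P\ne0$ on $\Pi$. Let $P_1$ be a real matrix polynomial of degree at most $k$ with $\sup_\Pi|P_1P^{-1}|<b$. Then there exist a symmetric matrix $N>0$ and $\nu_0>0$ such that, for every $C^k$ function $y(t)$ and $X=(y,\dots,y^{(k-1)})$,
\[
(\partial_t+2\lambda)X^TNX\le b^2|P(\partial_t)y|^2-|P_1(\partial_t)y|^2-\nu_0\sum_{j=0}^k|y^{(j)}|^2 .
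\]
If $P$ and $P_1$ depend continuously on $x\in[0,1]$, then $N$ can be taken smooth in $x$, with $\nu_0$ independent of $x$.
\end{lemma}

\begin{proof}
With the input $\gamma=P(\partial_t)y$ we have $\dot X=\mathsf AX+\mathsf B\gamma$, where the companion matrix $\mathsf A$ has characteristic polynomial $\det P$. Also $P_1(\partial_t)y=\mathsf CX+\mathsf D\gamma$, and the transfer function is $P_1P^{-1}$. Apply the bounded real lemma with $\mathsf A+\lambda\,\mathrm{Id}$ in place of $\mathsf A$. This gives the inequality, because $(X,\gamma)$ is an invertible linear function of $(y,\dots,y^{(k)})$.

The inequality compares quadratic forms in $(y,\dots,y^{(k)})$. A matrix $N$ that works at one value of $x$ therefore works at nearby values, with $\nu_0/2$. Since the inequality is affine in $N$, a finite smooth partition of unity gives the last statement.
\end{proof}

\end{document}
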